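# On the Computational Hardness of Robust Full Waveform Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Full waveform inversion (FWI) recovers a wave speed by fitting recorded waves. Much work on misfit functions and neural networks seeks an efficient method that succeeds whenever the noisy data determine the medium. We prove that, under standard complexity assumptions, no such method exists. This holds already for the one-dimensional wave equation with a reflecting bottom, one fixed wavelet, and no prior information beyond a known top layer and the bounds $1\le c\le2$. Minimizing the misfit is NP-hard, even within a polynomial factor. On robustness, we show that polynomial-size networks cannot recover all stably determined media unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. On generalization, we assume one-way functions and construct an efficiently samplable distribution of layered media. One affine layer inverts its clean data, and global least squares inverts its noisy data at any fixed signal-to-noise ratio. Yet on the noisy data no polynomial-size network does asymptotically better than predicting the homogeneous medium.

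## 1 Introduction

FWI estimates subsurface velocities by minimizing the misfit between simulated and recorded waves [1]. The misfit is not convex, and descent methods often stop at a wrong model. Proposed remedies include frequency continuation [2], transport distances [3], source extension [4] and reduced order models [5]. Data-driven FWI replaces the optimization by a network, usually trained on clean synthetic data [6].

Deng and Lin [7] asked how such networks respond to noise and how they generalize. Their bounds involve the product of the norms of the weight matrices. Bounds of this kind are useful when a good network is available, but they do not say whether one exists. Information is an obvious obstruction, since no method can separate media whose data agree up to the noise. We ask whether it is the only obstruction:

> *If noisy waveforms determine the medium, can a network of polynomial size recover it?*
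>
> *If not always, can it do so on average, given unlimited training data?*

Under standard assumptions both answers are negative. The proofs use only the fact that a network is efficient to evaluate, so they apply equally to polynomial-time physics-driven methods.

We work with flat layers, the case in which exact data can be inverted by classical layer stripping [8]. The hard media consist of thin fast beds in a constant background. A long noisy record determines their resonant frequencies much more accurately than the corresponding amplitudes. To first order, the frequencies do not distinguish a bed from its mirror image about mid-depth. Interactions between pairs of beds resolve this ambiguity, and we show that these interactions can encode any Boolean circuit.

The contributions are the following.

1. Least-squares FWI is NP-hard to approximate within a polynomial factor (Theorem 4.1). The minimization runs over all measurable velocities within the bounds, with no discreteness or sparsity constraint.
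2. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial-size networks are not robust, even on media that the data determine stably (Theorem 4.2).
3. If one-way functions exist, there is a distribution that is easy without noise and statistically solvable with noise, but on which every polynomial-size network has trivial noisy test error (Theorem 5.1).

Section 2 reviews earlier work and Section 3 fixes the model. Sections 4 and 5 treat robustness and generalization. Section 6 discusses the scope of the results. Two calculations are deferred to the appendices.

## 2 Related Work

### 2.1 Guarantees for Nonlinear Inversion

De Hoop, Lassas and Wong [9] give approximation and generalization results for an architecture adapted to an inverse wave problem. Lerma Pineda and Petersen [10] construct noise-robust networks for Lipschitz stable inverse problems. Their networks have $O(\epsilon^{-d})$ parameters for accuracy $\epsilon$ and $d$ unknowns. Wang [11] obtains global polynomial-time estimators for the Darcy and Schrödinger models. Our results show that for waves, stable identifiability does not imply efficient recovery.

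### 2.2 Computational Lower Bounds

Table 1 lists the closest lower bounds. We know of no earlier hardness theorem for waveform data.

| Work | Problem | Conclusion |
|---|---|---|
| [12] | Edge lengths of a graph from shortest path lengths | NP-hard |
| [13] | Physical design with an arbitrary system matrix | NP-hard |
| [14] | Polychromatic CT with arbitrary measurement vectors | NP-hard |
| [15] | Regression with a specially built forward map | Local MCMC is slow from a cold start |
| [16] | Posterior sampling with a specially built prior | Hard if one-way functions exist |
| This paper | Wave equation with velocity bounds | NP-hard, and hard on average if one-way functions exist |

*Table 1: Lower bounds for inverse problems.*

The idea that computation alone can obstruct robustness is due to Bubeck, Lee, Price and Razenshteyn [17], who studied adversarial classification. Gupta et al. [16] use one-way functions in a linear inverse problem. There the prior links the unobserved coordinates to the observed ones. Here the data identify the medium without any knowledge of the distribution.

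Several of our tools are classical. That one spectrum sees, to first order, only the symmetric part of a perturbation goes back to Borg [18]. We also use Prüfer variables, Sidon sets, and nonnegative polynomials that locate a positive measure, as in [19].

## 3 Backgrounds

We write $\|\cdot\|$ for the unnormalized Euclidean norm, and $\hat g(\omega)=\int g(t)e^{-i\omega t}dt$.

### 3.1 Full Waveform Inversion

Let the depth $L\ge3$ be an odd integer. We describe a velocity $c$ by its contrast $\mu=1-c^{-2}$. The admissible media are

$$\mathcal M_L=\{\mu:[0,L]\to[0,\tfrac34]\text{ measurable},\ \mu=0\text{ on }[0,2]\}.$$

Thus $1\le c\le2$, and the top layer is known. The wave solves

$$(1-\mu)u_{tt}=u_{zz},\qquad -u_z(0,t)=w(t),\qquad u_z(L,t)=0,\qquad u=0\text{ for }t<-\tfrac14. \tag{1}$$

This is the equation of a vertical plane wave in a flat-layered medium of any dimension. The wavelet is fixed: $w=-\chi''$, where $\chi(t)=\exp(-1/(1-16t^2))$ for $|t|<\frac14$ and $\chi=0$ elsewhere.

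For an integer recording time $T$, the data are the $S=LT$ samples

$$F(\mu)=\big(u(0,t_j)\big)_{0\le j<S},\qquad t_j=\tfrac14+j/L.$$

Before time $\frac14$ the surface trace is the same for all admissible media.

Let $0=\omega_0<\omega_1<\cdots$ be the Neumann eigenfrequencies of $-\phi''=\omega^2(1-\mu)\phi$. Normalize the eigenfunctions by $\phi_k(0)=1$, and put

$$N_k=\int_0^L(1-\mu)\phi_k^2,\qquad \kappa_k=\frac{k\pi}L,\qquad W(\omega)=\omega\hat\chi(\omega).$$

The function $W$ is a Schwartz function, and $W(\omega)\ge\omega\cos(1)\int\chi$ on $[0,4]$.

**Fact 1.** *For $\mu\in\mathcal M_L$ and $t\ge\frac14$,*

$$u(0,t)=\sum_{k\ge1}a_k\sin\omega_kt,\qquad a_k=\frac{W(\omega_k)}{N_k}. \tag{2}$$

*Moreover $\kappa_k\le\omega_k\le2\kappa_k$, $N_k\ge\frac12$ and $\sum|a_k|\le CL$. The tail $\sum_{\omega_k>L}|a_k|$ decays faster than every power of $L$, uniformly in $\mu$.*

*Proof.* The coefficient $u_k=\int(1-\mu)u\phi_k$ solves $u_k''+\omega_k^2u_k=w$. For $t\ge\frac14$, Duhamel's formula gives $u_0=0$ and $u_k=W(\omega_k)\sin\omega_kt$. The min-max principle gives the bounds on $\omega_k$. The top layer gives $N_k\ge\int_0^2\cos^2(\omega_kz)\,dz\ge\frac12$. The bounds on the sums follow because at most $xL/\pi$ positive eigenfrequencies lie below $x$. ∎

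*Gaussian noise* means $\xi\sim\mathcal N(0,\sigma^2I_S)$, where $\sigma=\sigma(L)$ is any prescribed function with $1/L\le\sigma\le1$. The traces constructed in (9) have mean square of order $1/L$. For large $L$, this range therefore includes every fixed signal-to-noise ratio.

### 3.2 Deep Neural Networks

A network is a feedforward composition of affine maps, max pooling, and ReLU, leaky ReLU, sigmoid or tanh activations. This includes the fully connected, convolutional and encoder-decoder models of [7]. It has *size* at most $s$ if it has at most $s$ nodes and edges, inputs included, and all parameters have modulus at most $2^s$. Polynomial size means size polynomial in $S$.

**Fact 2.** *On inputs bounded by $2^s$, a network of size $s$ can be evaluated to accuracy $2^{-s}$ by a Boolean circuit of size $\mathrm{poly}(s)$ that reads $\mathrm{poly}(s)$ bits of each input.*

Indeed, all intermediate values and all amplification factors of rounding errors are at most $2^{\mathrm{poly}(s)}$, so fixed-point arithmetic suffices. Gaussian inputs can also be sampled to this precision with exponentially small error. We ignore these errors below.

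### 3.3 Definitions

**Definition 3.1 (Bedded medium).** A medium $\mu\in\mathcal M_L$ is *bedded* if it equals $\frac34$ on a nonempty union of fewer than $L$ intervals, called beds, and vanishes elsewhere. The *mass* of a bed is the integral of $\mu$ over it.

**Definition 3.2 (Label and loss).** The *label* $X(\mu)\in\mathbb R^{L+1}$ is the pixelated contrast, $X_j(\mu)=\int_{|z-j|\le1/2}\mu$ for $0\le j\le L$. The loss of a prediction $Z$ is its relative mean absolute error,

$$\ell(Z,\mu)=\frac{\|Z-X(\mu)\|_1}{\|X(\mu)\|_1}.$$

Ignoring the data and predicting the homogeneous medium gives loss $1$.

**Definition 3.3 (Identifiable medium).** A bedded medium $\mu$ is *identifiable* if, for every $\mu'\in\mathcal M_L$,

$$\|F(\mu')-F(\mu)\|\le T^{1/12}\quad\Longrightarrow\quad\ell(X(\mu'),\mu)\le T^{-1/24}.$$

**Definition 3.4 (Sign system).** A *sign system* in unknowns $x\in\{\pm1\}^n$ is a list of equations $\sum_{i\in I_j}x_i=b_j$, $1\le j\le J$. Here $I_j\subseteq\{1,\dots,n\}$ is nonempty and $b_j$ is an integer with $|b_j|\le n$.

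**Fact 3.** *A Boolean circuit with prescribed output can be converted in polynomial time into a sign system. The input bits are among the unknowns, and the solutions correspond bijectively to the inputs that produce the output. The output affects only the right-hand sides.*

*Proof.* Use $0/1$ variables first. The equation $a+\bar a=1$ negates a wire, and two negations copy it. For a NAND gate with distinct input wires $a,b$ and output $g$, introduce a copy $g'$ of $g$ and a new variable $e$. Impose $a+b+g+g'+e=3$. This determines $g=\mathrm{NAND}(a,b)$ and $e$. Fix the outputs by one-term equations, and replace each variable $v$ by the sign $2v-1$. ∎

Adding fixed dummy variables makes $n$ as large as we wish.

## 4 Hardness of Robustness Against Perturbation

### 4.1 Setup

The construction uses

$$h=L^{-A},\qquad T=h^{-6},$$

where $A$ is a large absolute integer. From now on, $U\lesssim V$ and $U=O(V)$ mean $|U|\le L^CV$, with an absolute exponent $C$ **independent of $A$**. We need finitely many inequalities of the form $L^Ch^\gamma\le1$ with $\gamma>0$, and we fix $A$ so that all of them hold. We then take $L$ large. A quantity is *negligible* if it decays faster than every power of $L$, and hence of $h$.

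### 4.2 Main Results

**Theorem 4.1 (Data fitting).** *Given $L$, $T$ and $Y\in\mathbb Q^{LT}$, it is NP-hard to distinguish the following cases:*

- *some bedded medium satisfies $\|F(\mu)-Y\|\le T^{-1/12}$;*
- *every $\mu\in\mathcal M_L$ satisfies $\|F(\mu)-Y\|>T^{1/12}$.*

**Theorem 4.2 (Robustness).** *Let $G=G_{L,T}$ be networks of polynomial size. Suppose that one of the following holds for all large $L$, all $T$ and all identifiable $\mu$:*

1. *$\ell(G(F(\mu)+\xi),\mu)\le0.99$ for every perturbation with $\|\xi\|\le T^{-1/12}$;*
2. *$\ell(G(F(\mu)+\xi),\mu)\le0.99$ with probability at least $\frac23$ over Gaussian noise $\xi$.*

*Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

All our theorems rest on one embedding.

**Proposition 4.3.** *Given a sign system with $n$ sufficiently large, one can compute in polynomial time an odd $L\ge n$, the time $T=L^{6A}$, a trace $Y^*$, and two nonnegative vectors $X^+,X^-\in\mathbb R^{L+1}$. The vectors have the same $\ell^1$ norm $m$ and are supported in the bottom and top quarter of the section, respectively. Of these outputs, only $Y^*$ depends on the right-hand sides. From each solution $x$ one can compute a bedded medium $\mu_x$ in polynomial time, and the following hold.*

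*(i) $\|F(\mu_x)-Y^*\|\le T^{-1/12}$ for every solution $x$.*

*(ii) If $\mu\in\mathcal M_L$ and $\|F(\mu)-Y^*\|\le2T^{1/12}$, there is a solution $x$ with $\ell(X(\mu),\mu_x)\le T^{-1/24}$.*

*(iii) $X(\mu_x)\ge X^{x_1}$ entrywise, and $\|X(\mu_x)\|_1\le(1+2/n)m$.*

The scales are chosen as follows. Each unknown sign places a bed of mass $h^4$ at depth $p$ or $L-p$. The choice changes the amplitudes by about $h^4$, which is below their resolution $T^{-1/2}=h^3$. Pairs of beds change the frequencies by about $h^8$, which is above their resolution $T^{-3/2}=h^9$.

Some pair interactions will express the equations. The others would reveal the solution, so we cancel them with *masking beds* of mass $h^6$. The remaining frequency error is $h^{10}$, which cannot be resolved. The main task is to show that no admissible medium can also mask a violated equation.

### 4.3 The Response to Second Order

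Put

$$M=\int\mu,\qquad f_k(z)=\cos^2\kappa_kz,\qquad e_k=L-\frac{k\pi}{\omega_k}.$$

Let $K(y,z)=\mathbf 1_{y<z}+\frac12\mathbf 1_{y=z}-z/L$. For a finite measure $\nu$ on $[0,L]$ and a smooth, even, $L$-periodic function $f$, define

$$Q_\nu(f)=\iint K(y,z)\Big[\tfrac12f'(z)+\tfrac14f'(z+y)+\tfrac14f'(z-y)\Big]d\nu(y)\,d\nu(z),$$

$$E_\nu(f)=\int f\,d\nu-Q_\nu(f).$$

Both expressions are linear in $f$. We identify $\mu$ with the measure $\mu\,dz$.

**Lemma 4.4.** *Let $\mu\in\mathcal M_L$ and $1\le k\le L^2$. Then $e_k=\int\mu\cos^2\theta_k$ for a function $\theta_k$ that increases from $0$ to $k\pi$ with slope at least $\kappa_k/4$. If $M\le L^{-2}$, then*

$$e_k=E_\mu(f_k)+O(M^3), \tag{3}$$

$$2N_k=L-\int f_k\mu+\int(L-z)f_k'(z)\mu(z)\,dz+O(M^2). \tag{4}$$

The proof is in Appendix A.

Let $\Lambda=\{1,\dots,(L-1)/2\}$, and let $P$ be a set of integers in $[1,L/4)$, called *sites*. For $s\in[-1,1]^P$ and $d\in\Lambda$, put

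$$\nu_s=\sum_{p\in P}\Big(\frac{1-s(p)}2\,\delta_p+\frac{1+s(p)}2\,\delta_{L-p}\Big),$$

$$C_d(s)=\sum_{p,p'\in P}s(p)s(p')\big(\mathbf 1_{|p-p'|=d}+\mathbf 1_{p+p'=d}\big).$$

We also regard $\nu_s$ as a vector in $\mathbb R^{L+1}$.

**Lemma 4.5.** *With $H(t)=(1-t/L)f'(t)$,*

$$Q_\nu(f)=\frac12\iint K(y,z)f'(z)\,d\nu\,d\nu+\frac18\iint\big[H(y+z)+H(|y-z|)\big]d\nu\,d\nu. \tag{5}$$

*Furthermore $Q_{\nu_s}(f)=\sum_{d\in\Lambda}q_d(s)f'(d)$, where the $q_d$ are explicit rational quadratic polynomials with $|q_d(s)|\le L^2/16$. They satisfy*

$$q_d(s)=q_d(0)+\tfrac1{16}C_d(s)\qquad(d\notin P). \tag{6}$$

The proof is in Appendix B.

### 4.4 Encoding a Sign System

**Sites.** We extend the list $I_1,\dots,I_J$ to a list of *blocks* $I_0,\dots,I_r$. Let $I_0=\{1,\dots,n\}$. After the $J$ equation blocks, append one *copy block* $\{i\}$ for each $i\le n$. Then append $nn_1$ further copy blocks equal to $\{1\}$, called *padding*, where $n_1=1+2n+\sum_{j=1}^J|I_j|$. Put

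$$\tau_j=j+(2r+1)j^2,\qquad D_j=4(n+1)(\tau_r+1+\tau_j),\qquad p_{j,i}=D_j+4i.$$

Define

$$P=\{1\}\cup\{p_{j,i}:0\le j\le r,\ i\in I_j\},\qquad L=4\max P+1,$$

$$R=\{D_j-D_0:1\le j\le r\}\cup\{p_{j,i}+1:1\le j\le J,\ i\in I_j\}.$$

Exactly $n_1$ sites are not padding. The set $R\subset\Lambda$ consists of the distances that we leave unmasked. For $d\in R$ prescribe the value

$$C_d^*=\begin{cases}2b_j&\text{if }d=D_j-D_0\text{ with }1\le j\le J,\\2&\text{otherwise.}\end{cases}$$

Write $s_{j,i}=s(p_{j,i})$. A solution $x$ defines signs $s^x$ as follows. They equal $1$ at the site $1$ and on the equation blocks. On block $0$ and the copy blocks, $s^x_{j,i}=x_i$.

**Lemma 4.6.** *The sets $R$ and $P$ are disjoint, and $C_d(s^x)=C_d^*$ for all $d\in R$ and all solutions $x$. Conversely, suppose that $s\in[-1,1]^P$, $s(1)=1$, and $|C_d(s)-C_d^*|\le\epsilon\le1/(2n)$ for all $d\in R$. Then $\|s-s^x\|_\infty\le\epsilon$ for some solution $x$.*

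*Proof.* All sites other than $1$ are multiples of $4$ and exceed $D_0$. Hence $p_{j,i}+1$ is neither a site nor the distance between two sites, and it is a sum of two sites only in the obvious way.

The number $D_j-D_0=4(n+1)\tau_j$ is a multiple of $4$ below $D_0$. It is therefore neither a site nor a sum of two sites. If it equals $p_{a,i}-p_{b,i'}$, then $i=i'$ and $\tau_a=\tau_b+\tau_j$. Reducing modulo $2r+1$ gives $a=b+j$, and then $a^2=b^2+j^2$. So $b=0$ and $a=j$. We obtain

$$C_{p_{j,i}+1}(s)=2s(1)s_{j,i},\qquad C_{D_j-D_0}(s)=2\sum_{i\in I_j}s_{0,i}s_{j,i}. \tag{7}$$

This proves the first two claims.

For the converse, (7) gives $s_{j,i}\ge1-\epsilon/2$ on equation blocks and $s_{0,i}s_{j,i}\ge1-\epsilon/2$ on copy blocks. Thus $s_{0,i}$ and all its copies lie within $\epsilon/2$ of one sign $x_i$. By (7) again,

$$\Big|\sum_{i\in I_j}x_i-b_j\Big|\le(n+\tfrac12)\epsilon<1\qquad(1\le j\le J).$$

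The left side is an integer, so $x$ is a solution. ∎

**The trace.** For $d\in R$ let $q_d^*=q_d(0)+C_d^*/16$. Define

$$E^*(f)=h^4\sum_{p\in P}f(p)+\sum_{d\in\Lambda\setminus R}\big[h^6f(d)+h^8L^2f'(d)\big]-h^8\sum_{d\in R}q_d^*f'(d), \tag{8}$$

$$Y_j^*=\sum_{k=1}^{L^2}a_k^*\sin\omega_k^*t_j,\qquad a_k^*=\frac{2W(\kappa_k)}L,\qquad\omega_k^*=\frac{k\pi}{L-E^*(f_k)}. \tag{9}$$

Note that $\omega_k^*=\kappa_k+O(h^4)$. These formulas do not use a solution. Each entry of $Y^*$ can be computed to within $S^{-2}$ in polynomial time, using Riemann sums for $\hat\chi$. The estimates below leave room for this rounding, so we work with (9) itself.

**The media.** Given a solution $x$, put $s=s^x$. The medium $\mu_x$ has the following beds.

- For each $p\in P$, a *main bed* of mass $h^4$. It is centered at $p$ if $s(p)=-1$, and at $L-p$ if $s(p)=1$.
- For each $d\in\Lambda\setminus R$, a *masking bed* of mass $h^6$, centered at $L-d-h^2(L^2+q_d(s))$.

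The offsets of the masking beds lie between $h^2L^2/2$ and $2h^2L^2$, so the beds are disjoint. There are fewer than $L$ of them. None meets $[0,2]$, because $s(1)=1$. Hence $\mu_x$ is bedded.

*Proof of Proposition 4.3 (i) and (iii).* Let $f=f_k$ with $k\le L^2$. Since $f(L-z)=f(z)$, Taylor's formula gives

$$\int f\mu_x=h^4\sum_{p\in P}f(p)+\sum_{d\in\Lambda\setminus R}\big[h^6f(d)+h^8(L^2+q_d(s))f'(d)\big]+O(h^{10}).$$

In $Q_{\mu_x}(f)$, the terms involving a masking bed are $O(h^{10})$. On a pair of distinct main beds, the integrand is within $O(h^4)$ of its value at the centers. On a main bed paired with itself, the same holds for its average, since $\mathbf 1_{y<z}$ has average $\frac12$. Therefore

$$Q_{\mu_x}(f)=h^8Q_{\nu_s}(f)+O(h^{10})=h^8\sum_{d\in\Lambda}q_d(s)f'(d)+O(h^{10}).$$

Subtract the two displays. The terms $q_d(s)$ with $d\notin R$ cancel, and $q_d(s)=q_d^*$ on $R$ by (6) and Lemma 4.6. Since $M\lesssim h^4$, formula (3) gives $e_k=E^*(f_k)+O(h^{10})$.

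Thus $\omega_k-\omega_k^*=O(h^{10})$, while $a_k-a_k^*=O(h^4)$ by (4). The modes $k>L^2$ are negligible. Consequently

$$\|F(\mu_x)-Y^*\|\lesssim\sqrt S\,(h^4+Th^{10})\lesssim h.$$

As $T^{-1/12}=h^{1/2}$, this proves (i).

Let $X^-$ have the entry $h^4$ at each padding site and vanish elsewhere. Let $X^+$ be its mirror image. Then $m=nn_1h^4$ and $X(\mu_x)\ge X^{x_1}$. The other beds have total mass at most $n_1h^4+Lh^6\le2m/n$. This proves (iii). ∎

### 4.5 Every Fitting Medium Encodes a Solution

In this subsection $\mu$ is an arbitrary element of $\mathcal M_L$ with $\|F(\mu)-Y^*\|\le3h^{-1/2}$. Put $\zeta=h^{17/2}$.

**Lemma 4.7.** *For $1\le k\le L$ we have $|\omega_k-\omega_k^*|\lesssim\zeta$, and hence $|e_k-E^*(f_k)|\lesssim\zeta$.*

*Proof.* Fix $\Psi\in C_c^\infty(\frac14,\frac34)$ with integral $1$. For $\Phi\in\{\Psi,\Psi'\}$ consider the functional

$$V\longmapsto\frac1S\sum_jV_j\,\Phi(t_j/T)\,e^{-i\omega_k^*t_j}.$$

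Its norm is $O(h^3)$, so its value on $F(\mu)-Y^*$ is $O(h^{5/2})$.

By Poisson summation, its value on the samples of $e^{i\omega t}$ is $\hat\Phi(T(\omega_k^*-\omega))$, up to an error of at most

$$\sum_{l\ne0}\big|\hat\Phi\big(T(\omega_k^*-\omega+2\pi Ll)\big)\big|.$$

For $|\omega|\le L$ this error is negligible. The main term is negligible too if $|\omega-\omega_k^*|\ge1/L$. Frequencies above $L$ have negligible total amplitude in both (2) and (9).

We use induction on $k$. For $j>k$ we have $\omega_j\ge\kappa_{k+1}$. For $1\le j<k$, the induction hypothesis gives $\omega_j\le\kappa_{k-1}+1/L$. So every frequency of index other than $k$, in either trace, is at distance at least $1/L$ from $\omega_k^*$. The same holds for all negative frequencies. This separation is the only use of the induction hypothesis, so constants do not accumulate.

Put $v=T(\omega_k^*-\omega_k)$. The choices $\Phi=\Psi$ and $\Phi=\Psi'$ now give

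$$|a_k\hat\Psi(v)-a_k^*|\lesssim h^{5/2},\qquad|v\,a_k\hat\Psi(v)|\lesssim h^{5/2}.$$

Since $\pi/L\le\kappa_k\le\pi$, the amplitude $a_k^*$ is at least a positive constant times $L^{-2}$. The first estimate therefore gives $|a_k\hat\Psi(v)|\ge a_k^*/2$. The second then gives $|v|\lesssim h^{5/2}$, which is the claim. ∎

*Proof of Proposition 4.3 (ii).*

**Step 1: the total mass is small.** Lemma 4.7 gives $e_1,e_2\lesssim h^4$. By Lemma 4.4, the set where $|\cos\theta_1|<h$ has measure $O(h)$. Hence

$$M\le O(h)+e_1/h^2\lesssim h,$$

and (3) applies. Next, $f_1+f_2=4f_1^2-3f_1+1\ge\frac7{16}$. Thus $\frac7{16}M\le e_1+e_2+O(M^2)$. Absorbing the last term gives $M\lesssim h^4$.

By (3) and Lemma 4.7, it follows that $|E_\mu(f_k)-E^*(f_k)|\lesssim\zeta$ for $k\le L$.

Let $\mathcal T$ be the space spanned by $\cos(2\pi kz/L)$, $0\le k\le L$. The span of $f_1,\dots,f_L$ is the hyperplane of those $f\in\mathcal T$ with $f(0)=2\bar f$, where $\bar f$ is the mean. The coefficients of such an $f$ in the basis $(f_k)$ are at most $4\|f\|_\infty$ in modulus. On this hyperplane, therefore,

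$$|E_\mu(f)-E^*(f)|\lesssim\zeta\|f\|_\infty. \tag{10}$$

We use freely that $\|f'\|_\infty,\|f''\|_\infty\lesssim\|f\|_\infty$ on $\mathcal T$.

**Step 2: the mass lies near the integers.** Let $\Delta(z)=\operatorname{dist}(z,\mathbb Z)$, and put

$$B(z)=\Big(\frac{\sin\pi z}{L\sin(\pi z/L)}\Big)^2,\qquad f_*(z)=\sin^2\pi z+\frac L{L-2}B(z).$$

The Fejér kernel $B$ has degree $L-1$ and mean $1/L$. It equals $1$ on $L\mathbb Z$ and $0$ at the other integers, and $B'$ vanishes on $\mathbb Z$. Hence $f_*$ lies in the hyperplane and $E^*(f_*)=0$. Also $f_*\ge4\Delta^2+B$.

Since $Q_\mu(f_*)\lesssim M^2$, estimate (10) gives $\int f_*\mu\lesssim h^8$. Because $\mu\ge0$, the Cauchy–Schwarz inequality yields

$$\int\Delta\,\mu\lesssim h^6. \tag{11}$$

Suppose $f\in\mathcal T$ and $f'$ vanishes on $\mathbb Z$. Then $|f'(z)|$ and $|f'(z\pm y)|$ are at most $\|f''\|_\infty(\Delta(y)+\Delta(z))$. For such $f$, (11) gives

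$$|Q_\mu(f)|\lesssim h^{10}\|f\|_\infty. \tag{12}$$

Applying (10) and (12) to $f_*$ improves the earlier bound to

$$\int\Delta^2\mu+\int B\mu\lesssim\zeta. \tag{13}$$

In particular $E_\mu(B)\lesssim\zeta$, while $E^*(B)=0$. Any $f\in\mathcal T$ is brought into the hyperplane by subtracting $\frac{f(0)-2\bar f}{1-2/L}B$. So (10) holds on all of $\mathcal T$.

**Step 3: the mass of each mirror pair is determined.** Write $X=X(\mu)$. For $d\in\Lambda$ take $f(z)=B(z-d)+B(z+d)$. Its derivative vanishes on $\mathbb Z$, so Taylor's formula and (13) give $\int f\mu=X_d+X_{L-d}+O(\zeta)$. By (10) and (12),

$$X_d+X_{L-d}=h^4\mathbf 1_{d\in P}+h^6\mathbf 1_{d\notin R}+O(\zeta). \tag{14}$$

The choice $f=B$ likewise gives $X_0+X_L\lesssim\zeta$. Define

$$s(p)=\frac{X_{L-p}-X_p}{X_{L-p}+X_p}\in[-1,1]\qquad(p\in P).$$

The known top layer forces $X_1=0$, so $s(1)=1$. By (14),

$$\|X-h^4\nu_s\|_1\lesssim h^6. \tag{15}$$

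**Step 4: the distances in $R$ cannot be masked.** Fix $d\in R$. By (14), $X_d+X_{L-d}\lesssim\zeta$. Put

$$\gamma(z)=\frac L{2\pi}\sin\Big(\frac{2\pi z}L\Big)B(z),\qquad g(z)=\gamma(z-d)-\gamma(z+d).$$

Then $g\in\mathcal T$, $g$ vanishes on $\mathbb Z$, and $g'(d)=1$. Moreover $g'$ vanishes at every integer not congruent to $\pm d$ modulo $L$. Hence $E^*(g)=-h^8q_d^*$, and

$$\int|g|\mu\lesssim X_d+X_{L-d}+\int\Delta^2\mu\lesssim\zeta,$$

$$\int|g'|\mu\lesssim X_d+X_{L-d}+\int\Delta\,\mu\lesssim h^6.$$

We compare $Q_\mu(g)$ with $h^8Q_{\nu_s}(g)$ using (5). The first term of (5) is $O(h^{10})$ for $\mu$. It vanishes for $\nu_s$, because $d\notin P$.

The kernel of the second term has supremum and Lipschitz constant $O(1)$. By (11), moving the mass of $\mu$ to the nearest integers changes this term by $O(h^{10})$. By (15), replacing the result with $h^4\nu_s$ costs another $O(h^{10})$.

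Thus $E_\mu(g)=-h^8q_d(s)+O(\zeta)$. Now (10) and (6) give

$$|C_d(s)-C_d^*|\lesssim\zeta/h^8=h^{1/2}\qquad(d\in R).$$

Lemma 4.6 provides a solution $x$ with $\|s-s^x\|_\infty\lesssim h^{1/2}$. By construction, $\|X(\mu_x)-h^4\nu_{s^x}\|_1\lesssim h^6$ and $\|X(\mu_x)\|_1\ge h^4$. Together with (15), this gives $\ell(X(\mu),\mu_x)\lesssim h^{1/2}$. Since $T^{-1/24}=h^{1/4}$, part (ii) follows. ∎

### 4.6 Proofs of the Main Results

*Proof of Theorem 4.1.* By Fact 3, solvability of sign systems is NP-hard. Apply Proposition 4.3 and take $Y=Y^*$. A solvable system gives the first case by (i). An unsolvable system gives the second by (ii). ∎

*Proof of Theorem 4.2.* We use the following consequence of the theorems of Valiant and Vazirani [20] and Adleman [21]. If randomized circuits of polynomial size find the satisfying input of every uniquely satisfiable Boolean circuit with probability at least $\frac12$, then $\mathrm{NP}\subseteq\mathrm{P/poly}$. By Fact 3, it suffices to solve sign systems that have exactly one solution $x$.

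To find a coordinate of $x$, renumber the unknowns so that it is $x_1$, and apply Proposition 4.3. By (i), (ii) and uniqueness, $\mu_x$ is identifiable.

Under hypothesis 1, compute $Z=G(Y^*)$. By (i), $\ell(Z,\mu_x)\le0.99$.

Under hypothesis 2, compute $Z=G(Y^*+\xi)$. The total variation distance between the simulated and the true data satisfies

$$d_{\mathrm{TV}}\big(Y^*+\xi,\ F(\mu_x)+\xi\big)\le\frac{\|Y^*-F(\mu_x)\|}{2\sigma}\le LT^{-1/12}=o(1). \tag{16}$$

So $\ell(Z,\mu_x)\le0.99$ with probability at least $0.6$.

Whenever this loss bound holds and $n$ is large, (iii) gives

$$\|Z-X^{x_1}\|_1\le0.99(1+2/n)m+2m/n<m.$$

Since $\|X^+-X^-\|_1=2m$, the nearer of $X^\pm$ reveals $x_1$. Majority voting over independent noise makes the failure probability smaller than $1/(2n)$. Repeating this for each coordinate finds $x$.

Only polynomially many values of $L$ occur for inputs of a given length. By Fact 2, all the required networks fit into one circuit of polynomial size. ∎

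## 5 Generalization Error Lower Bound

### 5.1 Setup

A network is usually judged on a distribution $\mathcal D$ of media. Its noisy test error is

$$\mathcal R(G)=\mathbb E_{\mu\sim\mathcal D,\ \xi}\ \ell\big(G(F(\mu)+\xi),\mu\big),$$

where $\xi$ is Gaussian noise. We bound $\mathcal R$ from below over all networks of a given size. The bound therefore holds for every training loss, optimizer and training set.

We assume that one-way functions secure against polynomial-size circuits exist. By [22], there is then a polynomial-time generator $\Gamma:\{0,1\}^\lambda\to\{0,1\}^{3\lambda}$ whose output on a uniform seed is indistinguishable from uniform by such circuits.

### 5.2 Main Result and Proof

**Theorem 5.1 (Generalization).** *Under this assumption there are polynomial-time samplable distributions $\mathcal D_\lambda$ of bedded media, with $L$ and $T$ polynomially bounded in $\lambda$, for which the following hold as $\lambda\to\infty$.*

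*(a) A single affine layer $G_0$ of polynomial size satisfies $\ell(G_0(F(\mu)),\mu)=o(1)$, uniformly on the support of $\mathcal D_\lambda$.*

*(b) Let $\mu\sim\mathcal D_\lambda$ and $Y=F(\mu)+\xi$. With probability $1-o(1)$, every $\hat\mu\in\mathcal M_L$ that minimizes $\|F(\cdot)-Y\|^2$ over $\mathcal M_L$ to within $1$ satisfies $\ell(X(\hat\mu),\mu)=o(1)$.*

*(c) For each fixed $C$, the infimum of $\mathcal R(G)$ over networks of size at most $S^C$ is at least $1-o(1)$.*

*Proof.* We use Naor's bit commitment [23]. Draw $\beta\in\{0,1\}$, $v\in\{0,1\}^\lambda$ and $\varrho\in\{0,1\}^{3\lambda}$ independently and uniformly. The commitment is

$$\big(\varrho,\ \Gamma(v)\oplus\beta\varrho\big).$$

For either value of $\beta$, polynomial-size circuits cannot distinguish it from uniform. It determines $\beta$ unless $\varrho=\Gamma(v')\oplus\Gamma(v'')$ for some $v',v''$. That exception has probability at most $2^{-\lambda}$.

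Apply Fact 3 to the circuit that computes the commitment, with the drawn commitment as its output. Number the unknowns so that $x_1=2\beta-1$. The drawn input defines a solution $x$, and we let $\mathcal D_\lambda$ be the law of $\mu_x$. Only the right-hand sides of the system are random. Hence $P$, $L$, $T$ and $X^\pm$ are fixed, and $Y^*$ is computable from the commitment alone.

**Part (a).** Let $s=s^x$ and $\tilde s_k=\sum_{p\in P}s(p)\sin2\kappa_kp$. At the center of the main bed of site $p$, the function $(L-z)f_k'(z)$ equals

$$\big(L/2-p-s(p)L/2\big)f_k'(p).$$

For $k\le L^2$, Lemma 4.4 therefore gives

$$2N_k=c_k+\tfrac12Lh^4\kappa_k\tilde s_k+O(h^6),\qquad\omega_k=\omega_k^0+O(h^6).$$

Here $c_k=L+O(h^4)$ and $\omega_k^0=\kappa_k+O(h^4)$ depend only on $P$ and $k$. For $j<2L^2$ we have $t_j\le2L+1$, so

$$F(\mu_x)_j=F_j^0-\frac{h^4}L\sum_{k\le L^2}\kappa_kW(\kappa_k)\,\tilde s_k\sin\kappa_kt_j+O(h^6),$$

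where $F^0$ depends only on $P$.

For $k\in\Lambda$ and $1\le k'\le L^2$,

$$\sum_{j<2L^2}\sin\kappa_kt_j\,\sin\kappa_{k'}t_j=L^2\,\mathbf 1_{k=k'}.$$

Also $1/(\kappa_kW(\kappa_k))\lesssim1$ for $k\in\Lambda$. So an affine function of the clean data gives each $\tilde s_k$, $k\in\Lambda$, with error $O(h^2)$. The inverse sine transform

$$s(p)=\frac4L\sum_{k\in\Lambda}\tilde s_k\sin2\kappa_kp$$

then gives $s$ with error $O(h^2)$. Output $h^4\nu_s$, which is affine in $s$. The weights are polynomially bounded, and the loss is $O(h^2)=o(1)$.

**Part (b).** In (2), discard the modes $k>L^2$ and round the remaining amplitudes and frequencies to multiples of $S^{-4}$. By Fact 1, this produces a finite set $\mathcal V\subset\mathbb R^S$ that approximates every admissible trace to within $1/S$. It satisfies $\log|\mathcal V|\le CL^2\log S$.

By a Gaussian union bound, with probability $1-o(1)$ we have $\|\xi\|\le2\sqrt S$ and

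$$\langle\xi,V-F(\mu)\rangle\le CL\sqrt{\log S}\ \|V-F(\mu)\|\qquad\text{for all }V\in\mathcal V.$$

Put $\eta=\|F(\hat\mu)-F(\mu)\|$. Comparing the misfits of $\hat\mu$ and $\mu$ gives

$$\eta^2\le1+2\langle\xi,F(\hat\mu)-F(\mu)\rangle\le C'L\sqrt{\log S}\,(\eta+1).$$

Hence $\eta\le C''L\sqrt{\log S}\le T^{1/12}$.

By Proposition 4.3 (i) and (ii), some solution $x'$ of the same system has $\ell(X(\hat\mu),\mu_{x'})\le T^{-1/24}$. Except with probability $2^{-\lambda}$, the commitment forces $x_1'=x_1$. Then (iii) gives $\|X(\mu_{x'})-X(\mu_x)\|_1\le4m/n$. Therefore

$$\ell(X(\hat\mu),\mu_x)\le2T^{-1/24}+4/n=o(1).$$

**Part (c).** Take any sequence of networks $G$ of size at most $S^C$, and define

$$D(Y)=\min\{2,\ \|G(Y)-X^+\|_1/m\}.$$

Then $\|G(Y)-X^+\|_1\ge mD(Y)$. The triangle inequality gives $\|G(Y)-X^-\|_1\ge m(2-D(Y))$. Let $D_\pm$ be the expectation of $D(F(\mu_x)+\xi)$ conditional on $x_1=\pm1$. By (iii),

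$$\mathcal R(G)\ge\tfrac12D_++\tfrac12(2-D_-)-o(1).$$

By (16), replacing $F(\mu_x)$ with $Y^*$ changes each of $D_\pm$ by $o(1)$. A polynomial-size circuit that receives only the commitment can compute $Y^*$, draw $\xi$, and accept with probability $D(Y^*+\xi)/2$. It cannot distinguish the two values of $\beta$, so $D_+-D_-=o(1)$.

Hence $\mathcal R(G)\ge1-o(1)$. Applying this to a sequence of near minimizers proves (c). ∎

## 6 Conclusion

Full waveform inversion can be statistically stable and computationally intractable at once. Under standard assumptions, no misfit function, architecture or training procedure gives an efficient method that succeeds whenever the data determine the medium. Accuracy on clean synthetic data does not guarantee that any small network is accurate on noisy data. A norm-based bound can therefore certify good performance only under assumptions that go beyond identifiability.

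These are existence results for hard media, and they do not show that typical geological models are hard. The record length is a large fixed power of the depth. The beds are thin, and the loss is measured relative to their total mass. The proof also uses a lossless section with a reflecting bottom. It remains open whether the same barrier holds with an absorbing bottom, or when the fit ranges over laterally varying media.

## Appendix A: Proof of Lemma 4.4

Drop the index $k$, and write $\phi=\rho\cos\theta$ and $\phi'=-\omega\rho\sin\theta$, with $\rho(0)=1$ and $\theta(0)=0$. Then, almost everywhere,

$$\theta'=\omega(1-\mu\cos^2\theta),\qquad(\log\rho^2)'=-\omega\mu\sin2\theta.$$

In particular $\theta'\ge\omega/4\ge\kappa/4$. Sturm's oscillation theorem gives $\theta(L)=k\pi$. Integrating the first equation yields $e=\int\mu\cos^2\theta$, and so $\omega-\kappa=\omega e/L=O(M)$. It also yields the exact identity

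$$\theta(z)-\kappa z=-\omega\int K(y,z)\,\mu(y)\cos^2\theta(y)\,dy.$$

Since $|K|\le1$, the left side is $O(M)$. Substituting this back, with $f=f_k$,

$$\theta(z)-\kappa z=-\kappa\int K(y,z)f(y)\mu(y)\,dy+O(M^2).$$

Taylor's formula now gives

$$\cos^2\theta(z)=f(z)-f'(z)\int K(y,z)f(y)\mu(y)\,dy+O(M^2).$$

Integrate against $\mu$, and use the trigonometric identity

$$f(y)f'(z)=\tfrac12f'(z)+\tfrac14f'(z+y)+\tfrac14f'(z-y).$$

This proves (3).

Integration by parts gives $\int\phi'^2=\omega^2N$. Hence

$$2N=\int\big[(1-\mu)\phi^2+\omega^{-2}\phi'^2\big]=\int\rho^2(1-\mu\cos^2\theta).$$

Since $\omega M\le2\pi/L$, we may expand

$$\rho^2(z)=\exp\Big(-\omega\int_0^z\mu\sin2\theta\Big)=1+\int_0^zf'\mu+O(M^2).$$

Inserting this and exchanging the order of integration proves (4). ∎

## Appendix B: Proof of Lemma 4.5

We have

$$K(y,z)+K(z,y)=1-\frac{y+z}L,\qquad K(y,z)-K(z,y)=\operatorname{sgn}(z-y)-\frac{z-y}L.$$

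Since $f'$ is odd, symmetrizing the last two terms of $Q_\nu$ in $(y,z)$ gives (5).

For $\nu=\nu_s$, every argument of $f'$ in the definition of $Q_\nu$ is an integer. By oddness and periodicity, each such value is $0$ or $\pm f'(d)$ with $d\in\Lambda$. Collecting terms defines $q_d(s)$. Since $|K|\le1$ and $\nu_s$ has mass $|P|$, we get $|q_d(s)|\le|P|^2\le L^2/16$.

The first term of (5) contributes only to $d\in P$. For the second term we use

$$H(2L-t)=H(t),\qquad H(L\pm t)=-\frac tLf'(t).$$

Let $y\in\{p,L-p\}$ and $z\in\{p',L-p'\}$. Put $\iota=1$ if $y$ and $z$ lie on the same side of $L/2$, and $\iota=0$ otherwise. The two identities give

$$H(y+z)+H(|y-z|)=\sum_{d\in\{p+p',\,|p-p'|\}}\Big(\iota-\frac dL\Big)f'(d).$$

The four choices of $(y,z)$ have total weight $1$. The two with $\iota=1$ have total weight $(1+s(p)s(p'))/2$. So the second term of (5) equals

$$\frac18\sum_{p,p'\in P}\ \sum_{d\in\{p+p',\,|p-p'|\}}\Big(\frac{1+s(p)s(p')}2-\frac dL\Big)f'(d).$$

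Every $d$ here lies in $\Lambda\cup\{0\}$, and $f'(0)=0$. This proves (6). ∎
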